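# Limits of moment bounds on the distance between PLS and OLS regression

Claude

*Autonomous unpublished manuscript*

## Summary

Partial least squares (PLS) regression with $L$ components approximates ordinary least squares (OLS) with a relative error whose maximum over the response depends only on the $D$ eigenvalues of the regressor covariance matrix. Del Val, Berrendero and Suárez bounded this maximum by a function $C_L$ of the first $2L$ moments of the eigenvalues. We ask by what factor a bound of this kind must overestimate the maximum on the least favorable spectrum. For $2L$ moments and $D>2L$, the answer lies between $D-2L+1$ and $D$, and $C_L$ guarantees $D$.

More generally, consider $m$ statistics $\sum_d f_i(\lambda_d)$ with smooth functions $f_i$ fixed in advance, where $2L\le m<D$, and let $p=\lfloor m/2L\rfloor$. Unless $2L$ divides $m+1$, the factor is at least $\Phi_p((D-m+1)/2)$, where $\Phi_p(S)=\cosh^2(p^{-1}\operatorname{arcosh}\sqrt S)$ is of order $S^{1/p}$. The first $m$ moments achieve $\Phi_p(D)$, and $\Phi_p(D/2)$ in the limit of small errors. A weaker lower bound covers the remaining values of $m$. When $L\log D=o(D)$, a constant factor therefore requires on the order of $L\log D$ such statistics, and that many moments suffice.

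**Keywords:** partial least squares, conjugate gradients, eigenvalue moments, lower bounds

## 1 Introduction

Partial least squares is a regression method that fits the response on a small number of linear combinations of the regressors. For a scalar response, the estimator with $L$ components solves a least squares problem in a Krylov subspace (Helland, 1988) and can be computed by conjugate gradients (Wold et al., 1984). Its distance to the OLS estimator is thus the value of a polynomial approximation problem on the spectrum of the regressor covariance matrix (Blazère et al., 2014).

The best bound on the normalized distance that depends only on the spectrum is the value $W_L$ of a minimax problem (Greenbaum, 1979; Liesen and Tichý, 2004). Del Val, Berrendero and Suárez (2023) replaced the maximum in that problem by a sum. This yields a closed-form bound $C_L$ in terms of the first $2L$ moments of the eigenvalues. For two components, it is a function of the dimension and of the coefficient of variation, skewness and kurtosis of the spectrum. The price is that $C_L$ can exceed $W_L$ by a factor as large as the number $D$ of regressors.

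In this paper, we study whether that price can be lowered by a better formula, by more moments, or by other summaries of the spectrum, such as the log-determinant or the trace of the inverse. The answers, in the worst case over spectra, are as follows.

- With the same $2L<D$ moments, no formula guarantees a factor below $D-2L+1$. In the limit of small errors, $C_L$ can be halved, and the resulting factor $D/2$ is optimal up to an additive term $L$.
- Further information helps only in blocks of $2L$ statistics. For $2L\le m\le D/2$ smooth statistics fixed in advance, with $2L$ not dividing $m+1$, the best factor is of order $D^{1/\lfloor m/2L\rfloor}$, and moments attain it. In particular, for $L\ge2$, passing from $2L$ to $4L-2$ moments leaves the factor of order $D$.
- The obstruction is not caused by ill conditioning or by the extreme eigenvalues. It occurs with condition numbers arbitrarily close to one. For $L\ge3$, and with one more exceptional value of $m$ per block, it persists when the largest and smallest eigenvalues are revealed.

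The closest earlier work is that of Anari et al. (2018), who approximate the largest of $n$ nonnegative numbers from $k$ power sums. For $k\le\log n$, they obtain the factor $n^{1/k}$ and a lower bound $n^{\Omega(1/k)}$, and they give corresponding estimates for larger $k$. We borrow two of their devices: testing a spectrum with Chebyshev polynomials, and composing with a polynomial to increase the number of matched moments. Related limits on the information in moments are known for spectrum estimation (Kong and Valiant, 2017), positivity (de las Cuevas et al., 2020) and log-determinants (Sao, 2026). We know of no earlier lower bound of this type for the error of PLS or of conjugate gradients. In our problem, composition alone loses a factor $L$ in the dimension. We avoid this loss by joining clusters of very different widths, and then carry the construction from moments to arbitrary smooth statistics.

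Section 2 defines the quantities to be compared. Upper bounds are derived in Section 3 and lower bounds in Section 4. Section 5 gives numerical examples, and Section 6 presents the conclusions. The longer proofs are in the Appendix.

## 2 Worst-case distance between partial least squares and ordinary least squares

Let $\mathbf X\in\mathbb R^{N\times D}$ be a centered data matrix of rank $D\ge2$, and let $\boldsymbol\Sigma=\mathbf X^\top\mathbf X$. Its *spectrum* is the multiset $\Lambda=\{\lambda_1,\dots,\lambda_D\}$ of eigenvalues of $\boldsymbol\Sigma$. Every multiset of $D$ positive numbers arises in this way when $N>D$. Write $\|\mathbf z\|_{\boldsymbol\Sigma}^2=\mathbf z^\top\boldsymbol\Sigma\mathbf z$. Let $\mathcal P_L$ be the polynomials of degree at most $L$, and let $\Omega_L=\{Q\in\mathcal P_L:Q(0)=1\}$.

By Theorem 3 of del Val et al. (2023), up to the sign convention for $Q$, the normalized estimator difference is

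$$
\mathrm{NED}_L=\frac{\|\hat{\boldsymbol\beta}^{(L)}_{\rm PLS}-\hat{\boldsymbol\beta}_{\rm OLS}\|_{\boldsymbol\Sigma}^2}{\|\hat{\boldsymbol\beta}_{\rm OLS}\|_{\boldsymbol\Sigma}^2}
=\min_{Q\in\Omega_L}\frac{\sum_d Q(\lambda_d)^2\lambda_d\xi_d^2}{\sum_d\lambda_d\xi_d^2},
\tag{1}
$$

where the $\xi_d$ are the coordinates of $\hat{\boldsymbol\beta}_{\rm OLS}\ne\mathbf 0$ in an orthonormal eigenbasis of $\boldsymbol\Sigma$. The bound in their Theorem 4 is

$$
C_L=\min_{Q\in\Omega_L}\sum_{d=1}^D Q(\lambda_d)^2 .
$$

The benchmark for this bound is given by a classical result.

**Proposition 1** (Greenbaum, 1979). *The maximum of $\mathrm{NED}_L$ over the response vector is*

$$
W_L(\Lambda)=\min_{Q\in\Omega_L}\max_{d}Q(\lambda_d)^2 .
\tag{2}
$$

*Proof.* As the response varies, the normalized weights in (1) range over the whole simplex. The objective is linear in the weights and convex in $Q$, so the minimax theorem applies. ∎

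It follows that $W_L\le C_L\le D\,W_L$. For distinct $t_0,\dots,t_L\in\Lambda$, Lagrange interpolation of $Q(0)=1$ gives

$$
W_L(\Lambda)\ \ge\ \Bigg(\sum_{i=0}^L\prod_{l\ne i}\frac{t_l}{|t_l-t_i|}\Bigg)^{-2}.
\tag{3}
$$

**Definition 1.** Fix $L$, $D$ and real functions $\mathbf f=(f_1,\dots,f_m)$ on $(0,\infty)$. Two spectra $\Lambda,\Lambda'$ of size $D$ are *$\mathbf f$-twins* if $\sum_df_i(\lambda_d)=\sum_df_i(\lambda'_d)$ for every $i$. The *optimal factor* and the *optimal small-error factor* are

$$
\rho(\mathbf f)=\sup\frac{W_L(\Lambda')}{W_L(\Lambda)},\qquad
\rho_0(\mathbf f)=\lim_{\eta\downarrow0}\ \sup_{W_L(\Lambda)\le\eta}\frac{W_L(\Lambda')}{W_L(\Lambda)},
$$

where the suprema are over twins and $0/0=1$. The first $m$ moments correspond to $\boldsymbol\mu_m=(t,t^2,\dots,t^m)$.

Suppose that a bound on $\mathrm{NED}_L$ is valid for all data and depends only on $L$, $D$ and these $m$ sums. Its value at $\Lambda$ is at least the supremum of $W_L$ over the twins of $\Lambda$, and this supremum is itself a valid bound. Hence $\rho(\mathbf f)$ is the smallest factor within which such a bound can approximate $W_L$ on all spectra. The quantity $\rho_0(\mathbf f)\le\rho(\mathbf f)$ has the same meaning for spectra on which PLS is very accurate.

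The results are expressed through the Chebyshev polynomials $T_p$. For $p\ge1$ and $S\ge1$, define

$$
\Phi_p(S)=\cosh^2\!\Big(\frac1p\operatorname{arcosh}\sqrt S\Big),\qquad\text{so that}\qquad T_p\Big(\sqrt{\Phi_p(S)}\Big)^2=S .
$$

Thus $\Phi_1(S)=S$ and $\Phi_2(S)=(1+\sqrt S)/2$. Since $x^p\le T_p(x)\le(2x)^p$ for $x\ge1$,

$$
\tfrac14S^{1/p}\le\Phi_p(S)\le S^{1/p}.
\tag{4}
$$

## 3 Upper bounds in terms of the eigenvalue moments

We first show that, whenever $C_L$ is informative, it can be reduced without further information.

**Proposition 2.** *If $C_L<2$, then $W_L\le C_L/(2-C_L)$.*

*Proof.* Let $Q$ attain $C_L$, and let $c+r$ and $c-r$ be the largest and smallest of the numbers $Q(\lambda_d)$. They can be taken at different indices, so $c^2+r^2\le C_L/2<1$. The polynomial $(Q-c)/(1-c)$ belongs to $\Omega_L$. Therefore

$$
W_L\le\frac{r^2}{(1-c)^2}\le\frac{C_L/2-c^2}{(1-c)^2}\le\frac{C_L}{2-C_L}.
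$$

The last step follows from the identity $C(1-c)^2-(2-C)(C/2-c^2)=(C-2c)^2/2$. ∎

The next theorem describes what can be gained from additional moments.

**Theorem 1.** *If $p=\lfloor m/2L\rfloor\ge1$, then*

$$
\rho(\boldsymbol\mu_m)\le\Phi_p(D),\qquad \rho_0(\boldsymbol\mu_m)\le\Phi_p(D/2).
$$

*Proof.* Let $\Lambda,\Lambda'$ be twins, let $Q$ attain $W_L(\Lambda)$, and put $w=W_L(\Lambda)^{1/2}$. If $w=0$, then $\sum_dQ(\lambda_d')^2=\sum_dQ(\lambda_d)^2=0$, and so $W_L(\Lambda')=0$.

Otherwise, put $u_d=Q(\lambda'_d)/w$. The polynomial $T_p(Q/w)^2$ has degree at most $m$, so

$$
\sum_dT_p(u_d)^2=\sum_dT_p\big(Q(\lambda_d)/w\big)^2\le D .
$$

Hence $u_d^2\le\Phi_p(D)$ for every $d$, which proves the first inequality.

For the second, let $g$ equal $T_p^2$ to the right of the largest zero of $T_p$, and zero elsewhere. This function is convex and nondecreasing, and $g(\pm u)\le T_p(u)^2$. If $c\pm r$ are the extreme values of the $u_d$, then

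$$
2g(r)\le g(c+r)+g(r-c)\le D .
$$

Thus $r^2\le\Phi_p(D/2)$, while $c^2\le\Phi_p(D)$. For small $w$, the polynomial $(Q-wc)/(1-wc)\in\Omega_L$ gives

$$
W_L(\Lambda')\le\frac{\Phi_p(D/2)}{\big(1-w\sqrt{\Phi_p(D)}\big)^2}\,W_L(\Lambda).
$$

Letting $w\to0$ completes the proof. ∎

A bound of this order can be obtained by convex optimization. The quantity $\min_{Q\in\Omega_L}\big(\sum_dQ(\lambda_d)^{2p}\big)^{1/p}$ depends only on $D$ and the first $2pL$ moments, and it lies between $W_L$ and $D^{1/p}W_L$. By (4), this guarantee is within a factor of four of $\Phi_p(D)$.

## 4 Lower bounds for moments and other spectral statistics

Our main result, proved in the Appendix, applies to every choice of smooth statistics.

**Theorem 2.** *Let $f_1,\dots,f_m$ be real functions on $(0,\infty)$ that are infinitely differentiable on some open interval $I\subset(0,\infty)$. Let $p=\lfloor m/2L\rfloor\ge1$, and consider any of the following cases.*

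*(a) $m\le2L(p+1)-2$ and $S=\lfloor(D-m)/2\rfloor+1$.*

*(b) $L\ge3$, $m\le2L(p+1)-3$ and $S=\lfloor(D-m)/2\rfloor+1-j$, for an integer $j\ge1$.*

*(c) There is no further condition on $m$, and $S=\lfloor D/2L\rfloor-p+1$.*

*Assume that $S\ge2$, and let $1\le F<\Phi_p(S)$ and $\eta>0$. Then there are $\mathbf f$-twins $\Lambda,\Lambda'\subset I$ of size $D$, with condition numbers below $1+\eta$, such that*

$$
F\,W_L(\Lambda)<W_L(\Lambda')<\eta .
$$

*In particular, $\rho(\mathbf f)\ge\rho_0(\mathbf f)\ge\Phi_p(S)$. In case (b), the twins also have the same $j$ smallest and the same $j$ largest eigenvalues.*

*If instead $m<2L\le D$, such twins exist for every $F\ge1$, so $\rho_0(\mathbf f)=\infty$.*

Compare case (a) with Theorem 1. Apart from the replacement of $D$ by about $D-m$, no smooth statistics have a better small-error factor than the moments. Case (b), with $j=\lfloor D/4\rfloor$ and $m\le D/4$, shows that the order of the factor does not change if the bound is also given the lowest and highest quarters of the spectrum. The last assertion shows that $2L$ statistics, the number used by $C_L$, are needed for any finite factor.

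The construction for (a) and (b) has two parts. A main cluster uses one root of the polynomial in (2). In $\Lambda'$, two of its eigenvalues are moved outward by the factor $\sqrt{\Phi_p(S)}$, and the rest of the cluster is rearranged to preserve $2p+1$ moments. The other moments are restored by small displacements in one or two auxiliary clusters. These must be narrow enough for the remaining $L-1$ roots to control them, but wide enough to absorb the displacements. The restrictions on $m$ make the two requirements compatible.

For moments, and without a restriction on the condition number, the factor two in the dimension can be removed. The conclusion is then stronger, because adding components does not help. The proof is also in the Appendix.

**Theorem 3.** *Let $p\ge1$, $2pL\le m\le2pL+\max\{0,L-2\}$ and $D>m$. For every $\eta>0$ there is a spectrum $\Lambda$ of size $D$ such that*

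$$
W_L(\Lambda)\le\frac{1+\eta}{\Phi_p(D-m+1)},\qquad \sup_{\Lambda'}W_{D-1}(\Lambda')=1,
$$

*where the supremum is over the $\boldsymbol\mu_m$-twins of $\Lambda$. Consequently,*

$$
\Phi_p(D-m+1)\le\rho(\boldsymbol\mu_m)\le\Phi_p(D).
$$

On this spectrum, $L$ components achieve the stated accuracy for every response. Nevertheless, its first $m$ moments certify no error below the trivial value one for any number of components less than $D$. The accuracy in the theorem is close to the threshold for this phenomenon: by Theorem 1, the moments do certify a value below one whenever $W_L(\Lambda)<1/\Phi_p(D)$.

Taking $m=2L$ shows how far the guarantee of $C_L$ can be improved.

**Corollary 1.** *If $D>2L$, then*

$$
D-2L+1\le\rho(\boldsymbol\mu_{2L})\le D,\qquad \lfloor D/2\rfloor-L+1\le\rho_0(\boldsymbol\mu_{2L})\le D/2 .
$$

*The two upper values are guaranteed by $C_L$ and by $C_L/(2-C_L)$, respectively.*

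*Proof.* The lower bounds are Theorem 3 and Theorem 2(a), the case $S=1$ being trivial. The upper bounds follow from $C_L\le DW_L$ and Proposition 2. ∎

We can also determine how much information is needed for a prescribed factor.

**Corollary 2.** *Fix $F>1$ and put $\theta=\operatorname{arcosh}\sqrt F$. Let $m^*$ be the least number of functions, smooth on a common interval, for which $\rho(\mathbf f)\le F$ is possible. Then*

$$
2L\Big(\frac{\operatorname{arcosh}(\sqrt D/2)}{\theta}-1\Big)<m^*\le2L\Big\lceil\frac{\operatorname{arcosh}\sqrt D}{\theta}\Big\rceil,
$$

*provided that the right-hand side is at most $D/2$. In this range, $m^*=\theta^{-1}L\log D+O(L)$, with an implied constant that depends only on $F$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $p=\lceil\theta^{-1}\operatorname{arcosh}(\sqrt D/2)\rceil-1$. There is nothing to prove unless $p\ge1$. In that case $m=2pL\le D/2$, so Theorem 2(a) applies with $S\ge D/4$ and gives $\rho(\mathbf f)\ge\Phi_p(D/4)>F$. Families with fewer functions can be completed with zero functions. ∎

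## 5 Numerical examples

The values in this section are evaluations of exact formulas.

### 5.1 Three clusters of eigenvalues

One of the scenarios of del Val et al. (2023) has three clusters of ten eigenvalues around $2.5$, $5$ and $7.5$. Twins of this shape can be written down explicitly. Let $\omega(t)=(t-2.5)(t-5)(t-7.5)$, and let $\Lambda$ and $\Lambda'$ be the roots of

$$
(\omega^2-1)^5\qquad\text{and}\qquad\omega^8(\omega^2-5),
$$

respectively. The local extrema of $\omega$ are approximately $\pm6.01$ and $\omega(0)=-93.75$, so all these roots are real and positive. The two polynomials have degree 30 and their difference has degree 18. By Newton's identities, the spectra share eleven moments.

On each spectrum, $\omega/\omega(0)$ takes its largest absolute value with alternating signs at four points. It therefore attains equality in (3), and

$$
W_3(\Lambda)=93.75^{-2}\approx1.14\cdot10^{-4},\qquad W_3(\Lambda')=5\,W_3(\Lambda).
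$$

This is an instance of the construction for case (c). Case (a) raises the ratio to any value below 13 if only the six moments in $C_3$ have to agree.

### 5.2 Dependence on the number of statistics

The table gives the bounds on $\rho_0$ for $D=1000$ and $L=5$, rounded outward.

| $m$ | Lower bound, any smooth statistics | Upper bound, moments |
|---|---|---|
| at most 9 | $\infty$ | $\infty$ |
| 10 | 496 | 500 |
| 18 | 492 | 500 |
| 19 | 100 | 500 |
| 20 | 11.57 | 11.69 |
| 28 | 11.53 | 11.69 |
| 30 | 3.63 | 3.67 |

The eight moments that follow the ten used by $C_5$ improve the factor by less than two percent. The next two reduce it by a factor of more than forty.

## 6 Conclusions

In the worst case over spectra, the loss of a factor $D$ in $C_L$ is due to the information that this bound uses. For $L=o(D)$, no other function of the same moments has an asymptotically better guarantee, and in the limit of small errors the possible gain is a factor of two. Larger gains require further blocks of $2L$ statistics.

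One case is not settled. When $2L$ divides $m+1$, only Theorem 2(c) applies, and for $D\ge2m$ our upper and lower bounds differ by a factor of order $L^{1/p}$. We do not know which of them gives the correct order.

The lower bounds concern the least favorable response and statistics chosen before the spectrum is seen. For general smooth functions, the examples lie in very short intervals and have very small errors. The results do not exclude better bounds for restricted classes of spectra, or bounds that use the response.

## Appendix: Proofs

A *$k$-pair* $(A,B)$ consists of two different multisets of real numbers of the same size whose power sums of orders $1,\dots,k$ agree. Translations and nonzero dilations preserve this property, as does adding common entries. We use two elementary facts.

**(P1)** In a $k$-pair, at least $k+2$ values have different multiplicities in $A$ and $B$. Otherwise, a Lagrange polynomial of degree at most $k$ would have different sums on $A$ and $B$.

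**(P2)** Choose $n$ entries of $A$ or $B$ with pairwise distinct values. The differences of the power sums of orders $1,\dots,n$ have a nonsingular Jacobian with respect to these entries. Indeed, it is a Vandermonde matrix up to nonzero row and column factors.

### A.1 The main cluster

The first lemma starts from the classical moment-matching measures on Chebyshev nodes (see Karlin and Studden, 1966) and rounds their masses to integers. Pairs with prescribed multiplicities also arise from weighted plane trees (Pakovich and Zvonkin, 2014). We give a direct proof because we need to control both the size and the position of the outlying point.

**Lemma 1.** *Let $k\ge1$ and $S\ge2$ be integers, and define $x>1$ by $T_k(x)=2S-1$. There is a $k$-pair $(a,b)$ of size at most $S+k-1$ in which $b$ contains $x$ once and all other entries of $a$ and $b$ lie in $[-1,1]$.*

*Proof.* Put $z_0=x$ and $z_i=\cos((i-1)\pi/k)$ for $1\le i\le k+1$. Let $\ell_i$ be the Lagrange basis for $z_1,\dots,z_{k+1}$. The signed measure $\nu=\delta_x-\sum_i\ell_i(x)\delta_{z_i}$ annihilates $\mathcal P_k$. Since $\ell_i(x)$ has the sign of $T_k(z_i)=(-1)^{i-1}$, the total variation of $\nu$ is $1+T_k(x)=2S$.

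The step function $h(t)=\nu((t,\infty))$ satisfies $\int hP'\,dt=\int P\,d\nu$ for polynomials $P$. It is therefore orthogonal to $\mathcal P_{k-1}$, and a nonzero step function with this property changes sign at least $k$ times. Hence $h=(-1)^ie_i$ on $(z_{i+1},z_i)$ for $0\le i\le k$, where $e_0=1$ and all $e_i>0$. With $e_{-1}=e_{k+1}=0$,

$$
\nu=\sum_{i=0}^{k+1}(-1)^i(e_{i-1}+e_i)\,\delta_{z_i},\qquad\sum_{i=0}^ke_i=S .
\tag{5}
$$

Now let $e_i(s)=e_i+s(\lceil e_i\rceil-e_i)$ for $s\in[0,1]$. Keep $z_1=1$ and $z_{k+1}=-1$ fixed. We move the $k$ nodes $z_0,z_2,\dots,z_k$ so as to maintain the $k$ conditions

$$
\sum_{i=0}^k(-1)^ie_i(s)\int_{z_{i+1}}^{z_i}q(t)\,dt=0,\qquad q\in\mathcal P_{k-1}.
\tag{6}
$$

The derivative of the left-hand side with respect to $z_i$ is $(-1)^i(e_{i-1}(s)+e_i(s))q(z_i)$. The Jacobian is thus nonsingular while the nodes are distinct, and the implicit function theorem gives a local solution.

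Differentiate (6) with respect to $s$, and then take $q(t)=\prod_{i=2}^k(t-z_i)$. This polynomial has sign $(-1)^{i-1}$ on $(z_{i+1},z_i)$ for $1\le i\le k$, so

$$
q(z_0)\,z_0'(s)=\sum_{i=1}^ke_i'(s)\int_{z_{i+1}}^{z_i}|q(t)|\,dt\ \ge0 .
$$

As $q(z_0)>0$, we have $z_0(s)\ge x$. Taking $q=1$ in (6) shows that $z_0(s)$ is bounded above.

Any limit of these configurations defines a nonzero step function orthogonal to $\mathcal P_{k-1}$. It has at least $k$ sign changes, so none of its $k+1$ steps has collapsed. The solution therefore stays in a compact set of configurations with distinct nodes, and it continues to $s=1$.

At $s=1$, the measure in (5) has integer masses and annihilates $\mathcal P_k$. Its positive and negative parts define $b$ and $a$. Their common size is $\sum_i\lceil e_i\rceil<S+k$. Multiplying all entries by $x/z_0(1)\le1$ completes the proof. ∎

**Lemma 2.** *Let $p\ge1$ and $S\ge2$ be integers, and let $x=\sqrt{\Phi_p(S)}$. There exist:*

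*(i) a $2p$-pair $(a,b)$ of size at most $S+2p-1$ in which $b$ contains $-x$ once;*

*(ii) a $(2p+1)$-pair $(a,b)$ of size at most $2S+2p-2$ in which $b$ contains each of $x$ and $-x$ once.*

*In both pairs, all other entries lie in $[-1,1]$.*

*Proof.* We have $T_{2p}(x)=T_p(2x^2-1)=2S-1$. For (i), apply Lemma 1 with $k=2p$ and change all signs. For (ii), apply it with $k=p$, and replace each entry $u$ by the two entries $\pm\sqrt{(1+u)/2}$. The odd power sums vanish, and the even ones agree up to order $2p$. ∎

### A.2 The auxiliary clusters

**Lemma 3.** *Let $(a,b)$ be either of the $k$-pairs in Lemma 2. Let $J\in\{1,2\}$, $c_1=1$ and $c_2=-1$. For $1\le i\le J$, let $L_i$ and $n_i$ be positive integers with $L_i\le n_i<(k+1)L_i$. Put*

$$
m=k+\sum_{i=1}^Jn_i,\qquad\gamma_i=\frac{\varepsilon^{1/L_i}}{\log(1/\varepsilon)},\qquad G=\{c_i(1-l\gamma_i):1\le i\le J,\ 1\le l\le n_i\}.
$$

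*For all small $\varepsilon>0$, an $m$-pair $(A,B)$ can be obtained from $(\varepsilon a\cup G,\ \varepsilon b\cup G)$ by moving the entries near $0$ by $o(\varepsilon)$ and those near $c_i$ by $o(\gamma_i)$. Entries equal to $\pm\varepsilon x$ are not moved. Moreover, the polynomial $\omega(t)=t\prod_{i=1}^J(t-c_i)^{L_i}$ satisfies*

$$
\max_A|\omega|\le(1+o(1))\,\varepsilon .
\tag{7}
$$

*Proof.* Set $c_0=0$, $n_0=k$ and $\gamma_0=\varepsilon$. The assumption on $n_i$ gives

$$
\varepsilon^{k+1}=o(\gamma_i^{n_i}),\qquad0\le i\le J .
\tag{8}
$$

Describe cluster $i$ by the local coordinate $(t-c_i)/\gamma_i$, in which its entries do not depend on $\varepsilon$. In each cluster, select $n_i$ entries with distinct values. For $i\ge1$, take those of the first multiset. For $i=0$, avoid the values $\pm x$, which is possible by (P1).

Displace the selected entries by $v_i\in\mathbb R^{n_i}$ in the local coordinate. Let $M_i(v_i)\in\mathbb R^{n_i}$ list the resulting differences, second multiset minus first, of the local power sums of orders $1,\dots,n_i$. Then $M_i(0)=0$, and by (P2) the map $M_i$ has a Lipschitz inverse near zero.

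Let $K$ be a constant to be chosen, and consider vectors $y=(y_{il})\in\mathbb R^m$ with $\|y\|_\infty\le K\varepsilon^{k+1}$. By (8), for small $\varepsilon$ we can define $v_i(y)$ by $M_i(v_i)_l=y_{il}/\gamma_i^l$. It satisfies

$$
\|v_i(y)\|=O\big(\|y\|_\infty/\gamma_i^{n_i}\big)=o(1).
\tag{9}
$$

By Hermite interpolation of the derivative, there are polynomials $P_{il}\in\mathcal P_m$, for $0\le i\le J$ and $1\le l\le n_i$, such that near each $c_{i'}$

$$
P_{il}'(t)=\mathbf 1_{\{i'=i\}}\,l\,(t-c_i)^{l-1}+O\big(|t-c_{i'}|^{n_{i'}}\big).
$$

They do not depend on $\varepsilon$, and together with the constant $1$ they form a basis of $\mathcal P_m$. Expand $P_{il}$ around each center. The constant terms cancel, because the two multisets have equally many entries in each cluster. Hence

$$
\sum_{t\in B}P_{il}(t)-\sum_{t\in A}P_{il}(t)=y_{il}+E_{il}(y),
$$

where the continuous function $E_{il}$ collects the Taylor remainders.

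The main cluster contributes at most $K_0\varepsilon^{k+1}$ to $|E_{il}|$ for small $\varepsilon$, with $K_0>0$ independent of $K$. In an auxiliary cluster $i'$, the two multisets differ only by the displacements $\gamma_{i'}v_{i'}$. By (9), its contribution is

$$
O\big(\gamma_{i'}^{n_{i'}+1}\|v_{i'}\|\big)=O\big(\gamma_{i'}\|y\|_\infty\big)=o(\varepsilon^{k+1}).
$$

Choose $K=2K_0$. Then $y\mapsto-E(y)$ maps the cube $\|y\|_\infty\le K\varepsilon^{k+1}$ into itself. By Brouwer's theorem it has a fixed point, at which the first $m$ power sums agree. The multisets are different because $-\varepsilon x$ belongs only to $B$.

Finally, $|\omega|\le(1+o(1))\varepsilon$ on the main cluster of $A$, and $|\omega|=O(\gamma_i^{L_i})=o(\varepsilon)$ on the auxiliary clusters. This proves (7). ∎

### A.3 From moments to smooth statistics

**Lemma 4.** *Let $(A,B)$ be an $m$-pair, and let $f_1,\dots,f_m$ be as in Theorem 2. There are $t_0\in I$ and multisets $A_s\to A$ and $B_s\to B$, as $s\downarrow0$, such that $t_0+sA_s$ and $t_0+sB_s$ are $\mathbf f$-twins for all small $s>0$. Values with the same multiplicity in $A$ and $B$ are not moved.*

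*Proof.* Choose a nonempty open subinterval $I'\subset I$ on which the span of $f_1',\dots,f_m'$ has the least possible dimension $n\le m$. If $n=0$, the $f_i$ are constant on $I'$ and no entry has to be moved. Otherwise, let $\phi_1,\dots,\phi_n$ be a basis of that span. By minimality, these functions are independent on every subinterval of $I'$.

Their Wronskian does not vanish identically, by the following classical argument (Bôcher, 1901). Suppose that it does, and let $i$ be the first index for which the Wronskian of $\phi_1,\dots,\phi_i$ vanishes identically. Then $i\ge2$. On a subinterval where the preceding Wronskian has no zeros, $\phi_i$ solves the linear differential equation with fundamental system $\phi_1,\dots,\phi_{i-1}$. This contradicts independence.

Take $t_0\in I'$ at which the Wronskian is nonzero. On $I'$, the span of $1,f_1,\dots,f_m$ then has a basis $1,g_1,\dots,g_n$ with

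$$
g_l(t_0+z)=z^l+O(|z|^{n+1}).
$$

The function $s^{-l}g_l(t_0+su)$ extends smoothly to $s=0$, where it equals $u^l$. Thus the $n$ equations

$$
\sum_{u\in A_s}s^{-l}g_l(t_0+su)=\sum_{u\in B_s}s^{-l}g_l(t_0+su),\qquad1\le l\le n,
$$

hold at $s=0$ for $(A,B)$. By (P1), we can select $n$ entries with distinct values whose multiplicities in $A$ and $B$ differ. By (P2) and the implicit function theorem, the equations can be solved for these entries when $s$ is small. ∎

### A.4 Proof of Theorem 2

Let $x=\sqrt{\Phi_p(S)}$, so that $x>\sqrt F$. If $m<2L$, set $p=0$ and take any $x>\sqrt F$. We first construct an $m$-pair $(A,B)$ of size $D$, a monic polynomial $\omega$ of degree $L$, and distinct points $u_0,\dots,u_L\in B$ such that

$$
V:=\Bigg(\sum_{i=0}^L\prod_{l\ne i}\frac1{|u_i-u_l|}\Bigg)^{-1}>\sqrt F\,\max_A|\omega| .
\tag{10}
$$

It suffices to reach a size at most $D$, since copies of a zero of $\omega$ can be added to both multisets.

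*Case (c) and the case $m<2L$.* Let $(a,b)$ be the pair of Lemma 2(ii). If $p=0$, use $a=\{-1,1\}$ and $b=\{-x,x\}$ instead. In either case it is a $(2p+1)$-pair. Let $\omega(t)=\prod_{i=1}^L(t-i)$. Form $A$ by replacing each $u\in a$ with the $L$ roots of $\omega(t)=\varepsilon u$, and form $B$ from $b$ in the same way. These roots are real for small $\varepsilon$, and the size is at most $D$.

A polynomial $P$ of degree at most $2L(p+1)-1$ can be written as $\sum_{i=0}^{2p+1}R_i\omega^i$ with $\deg R_i<L$. By Newton's identities, the sum of $R_i$ over the roots of $\omega=y$ does not depend on $y$. The sum of $P$ over these roots is therefore a polynomial in $y$ of degree at most $2p+1$. Hence $(A,B)$ is an $m$-pair.

We have $\max_A|\omega|\le\varepsilon$. The multiset $B$ contains the two solutions of $|\omega|=\varepsilon x$ next to each zero of $\omega$. Choose the one to the left of the first zero and the one to the right of each zero. On these $L+1$ points, $\omega$ alternates in sign. Its divided difference of order $L$ equals one, so $V=\varepsilon x$ and (10) follows.

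*Cases (a) and (b).* For $L=1$, case (a) is contained in case (c), so assume that $L\ge2$. Use the pair of Lemma 2(ii), with $k=2p+1$. Take $J=1$ in case (a) and $J=2$ in case (b), and choose positive integers $L_i$ with sum $L-1$. The assumptions on $m$ give

$$
L-1\le m-k\le(k+1)(L-1)-J .
$$

We can therefore choose integers $n_i$ with $L_i\le n_i<(k+1)L_i$ and sum $m-k$. Lemma 3 yields an $m$-pair of size at most $2S+m-3$, all of whose entries lie in $(-1,1)$. In case (b), add $j$ copies of each of $1$ and $-1$ to both multisets. These points are zeros of $\omega$, and in both cases the size is at most $D$.

As the points $u_0,\dots,u_L$, take $\pm\varepsilon x$ and $L_i$ entries of $B$ from the $i$-th auxiliary cluster. Each of the first two points contributes $(1+o(1))/(2\varepsilon x)$ to the sum in (10). Each point near $c_i$ contributes $O(\gamma_i^{-(L_i-1)})=o(1/\varepsilon)$. Thus $V=(1+o(1))\varepsilon x$. Together with (7), this proves (10) for small $\varepsilon$.

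*Passage to spectra.* Fix a pair that satisfies (10), and apply Lemma 4. Let $\Lambda=t_0+sA_s$ and $\Lambda'=t_0+sB_s$. The polynomial $\omega((t-t_0)/s)/\omega(-t_0/s)$ belongs to $\Omega_L$. Using it for $\Lambda$, and using (3) for $\Lambda'$, we obtain as $s\downarrow0$

$$
W_L(\Lambda)^{1/2}\le\Big(\frac s{t_0}\Big)^L\Big(\max_A|\omega|+o(1)\Big),\qquad
W_L(\Lambda')^{1/2}\ge\Big(\frac s{t_0}\Big)^L\big(V+o(1)\big).
$$

By (10), $W_L(\Lambda')>F\,W_L(\Lambda)$ for small $s$. Both spectra shrink to $t_0$, so their condition numbers tend to one. The polynomial $1-t/t_0$ shows that $W_L(\Lambda')\to0$. In case (b), the entries $\pm1$ are not moved and remain the extreme ones, which gives the common eigenvalues. ∎

### A.5 Proof of Theorem 3

Let $S=D-m+1$ and $x=\sqrt{\Phi_p(S)}$, and take the pair of Lemma 2(i), with $k=2p$.

If $L=1$, then $m=k$. In this case use the pair itself, with $\omega(t)=t$ and $\varepsilon=1$. If $L\ge2$, the assumptions give $L-1\le m-k<(k+1)(L-1)$. In this case apply Lemma 3 with $J=1$, $L_1=L-1$ and $n_1=m-k$.

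In both cases we obtain an $m$-pair $(A,B)$ of size at most $S+m-1=D$, which we complete with common entries equal to zero. The point $-\varepsilon x$ occurs once in $B$ and lies strictly below all other entries of both multisets. For $L\ge2$ we have $|\omega(-\varepsilon x)|=(1+o(1))\varepsilon x$, and (7) holds.

Fix $\varepsilon$, small enough if $L\ge2$, and translate both multisets by $\varepsilon x$. The polynomial $Q(t)=\omega(t-\varepsilon x)/\omega(-\varepsilon x)$ belongs to $\Omega_L$, and

$$
\max_AQ^2<\frac{1+\eta}{x^2}.
\tag{11}
$$

Now $B=\{b_1,\dots,b_D\}$ has $b_1=0$, and every other entry of $A$ and $B$ is positive.

We next make the entries of $B$ distinct, keeping $b_1=0$. By (P1), we can choose $m$ entries of $A$ or $B$ with distinct nonzero values. By (P2), the moment equations locally determine them as smooth functions of the other entries, which we call free.

If $b_i=b_l$ with $i\ne l$, at least one of the two, say $b_l$, is free. The derivative of $b_i-b_l$ with respect to $b_l$ is $-1$ if $b_i$ is also free. It is $-2$ otherwise, since opposite displacements of equal entries preserve all power sums to first order. Each coincidence therefore persists only on a hypersurface in the free variables. An arbitrarily small perturbation avoids all these hypersurfaces and preserves (11) and the positivity of the other entries.

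Let $\Lambda$ be the perturbed multiset $A$. By (11), it satisfies the first assertion of the theorem. Keep $\Lambda$ fixed and raise $b_1$ to a small value $s>0$. Since $D>m$, (P2) allows us to restore the first $m$ power sums by adjusting the distinct entries $b_2,\dots,b_{m+1}$. This gives twins $\Lambda'_s$ of $\Lambda$ that converge to $B$ as $s\downarrow0$.

Apply (3) with $D-1$ components and all $D$ points of $\Lambda'_s$. The term of the point $s$ tends to one. Every other term contains the factor $s$ and tends to zero. Since $W_{D-1}\le1$, it follows that $W_{D-1}(\Lambda'_s)\to1$.

Finally, $W_L\ge W_{D-1}$ and $\eta$ is arbitrary, so $\rho(\boldsymbol\mu_m)\ge\Phi_p(D-m+1)$. The upper bound is Theorem 1. ∎
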